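# SYMMETRIC DUAL PROGRAMS: REGULARITY AT INFINITY IN PLACE OF STRICT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Let $K(x,y)$ be convex in $x\in X=R^n_+$ and concave in $y\in Y=R^m_+$. Proving duality for the programs generated by $K$ usually amounts to producing a saddle point, that is, a pair $(\bar x,\bar y)\in X\times Y$ with

$$K(\bar x,y)\le K(\bar x,\bar y)\le K(x,\bar y)\qquad (x\in X,\ y\in Y). \tag{S}$$

In linear programming, such a pair exists as soon as one program is solvable or both are feasible. The same is true of Cottle's symmetric quadratic programs [7].

Dantzig, Eisenberg and Cottle [9] attached a symmetric pair $(P)$, $(P^*)$ to any twice continuously differentiable kernel $K$. Their duality theorem assumes that $K$ is *strictly* convex-concave and that both programs satisfy the Kuhn-Tucker constraint qualification. It asserts that one program is solvable exactly when the other is, and that the values then agree. The proof uses the definiteness of a Hessian, which strict convexity does not guarantee. The journal version [10] assumes definiteness at the solution.

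Hypotheses of this kind have persisted. The converse of Wolfe's theorem [20], due to Huard [13] and Mangasarian [15], is still quoted with a nonsingular Hessian or a strictness assumption [14, Thm. 2.3]. Bazaraa and Goode [3] extended symmetric duality to cones and treated the strongly convex-concave case. Stoer [19], Mangasarian and Ponstein [16], and Rockafellar [17], [18, §37] developed minimax methods that need less smoothness. Apart from special structures, their general criteria are verified through strictness, compactness, or a Slater or recession condition.

These conditions have a common consequence. Write $K_1$ for the gradient of $K$ in $x$, and put

$$D=\{d\in X:\ d^TK_1\le 0\ \text{ on } X\times Y\}. \tag{1}$$

If $(P^*)$ has a strictly feasible point, a nonempty bounded solution set, or a solution near which $K$ is strictly convex in $x$, then $D=\{0\}$ (Lemma 1 below). These conditions therefore do not cover even all linear programs. For $D\neq\{0\}$, the explicit results known to us either use special structure, such as quadratic or polyhedral data, or assume a retraction property of asymptotic directions, as in Auslender [2] and Bertsekas and Tseng [4].

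Our main result allows $D\ne\{0\}$ and assumes neither strictness nor definiteness. Let $K$ be twice continuously differentiable and convex-concave on $X\times Y$, and let $(\bar x,\bar y)$ solve $(P^*)$. We prove that the two programs have a joint solution $(\bar u,\bar y)$ and equal values, provided one of the following holds at each solution $(x,\bar y)$ of $(P^*)$ *with $x$ outside some bounded set*:

**(A)** Guignard's constraint qualification holds at all nearby feasible points, and the Hessian of $K$ in $x$ is positive semi-definite on some open set containing $X\times Y$.

**(B)** Guignard's constraint qualification holds at all nearby feasible points, and $K$ is a polynomial.

**(C)** The constraints satisfy the condition of constant rank of the subspace component [1].

Guignard's qualification [12] is weaker than that of Kuhn and Tucker. Condition (C) follows from the Mangasarian-Fromovitz condition, from the constant rank condition, and from affinity of the constraints. All three cases are instances of one regularity condition, defined in Section II.

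In particular, the word "strictly" can be removed from the theorem of [9] for kernels that are convex-concave on a neighborhood of $X\times Y$, and for polynomial kernels. An example shows that it cannot be removed for all kernels that are convex-concave only on $X\times Y$. The strict and quadratic cases, which are separate in [9], both fall under our theorem. We also prove that if both programs are feasible and both feasible sets are regular at infinity, then both programs are solvable. Section III contains these results, and the Appendix treats (A), (B) and (C).

The main step is to *derive* a retraction property, in the sense of [2] and [4], from the constraint qualification. For this we use the nearest-point argument of Bony's invariance theorem [5]. We also use Fukushima's regularized gap function [11], a multiplier computation descended from [8] and [9], and a passage to faces in the spirit of Borwein and Wolkowicz [6].

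## II. The Symmetric Programs and the Regularity Condition

Throughout, $K$ has the following properties:

(i) $K$ is twice continuously differentiable on an open set containing $X\times Y$.

(ii) On $X\times Y$, $K$ is convex in $x$ and concave in $y$.

The gradients in $x$ and $y$ are the columns $K_1$ and $K_2$. The blocks of the Hessian are $K_{11}$, $K_{12}$, $K_{21}=K_{12}^T$ and $K_{22}$. Thus $K_{11}\succeq0$ and $K_{22}\preceq0$ on $X\times Y$. We write $z=(x,y)$, and $z+td=(x+td,y)$ for $d\in R^n$. The Euclidean norm is $\|\cdot\|$, and $|x|$ is the sum of the components of a nonnegative vector $x$.

The programs of [9] are:

| PRIMAL $(P)$ | DUAL $(P^*)$ |
|---|---|
| Minimize $\xi=K-y^TK_2$ | Maximize $\eta=K-x^TK_1$ |
| subject to $K_2\le0,\ x\ge0,\ y\ge0$ | subject to $K_1\ge0,\ x\ge0,\ y\ge0$ |

Their feasible sets $P$ and $P^*$ are closed but need not be convex. By a solution we mean an optimal solution.

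For $z=(x,y)\in P^*$ and $z'=(x',y')\in P$, the gradient inequalities give

$$\eta(z)\le K(u,y)\quad(u\in X),\qquad K(x',v)\le\xi(z')\quad(v\in Y). \tag{2}$$

Hence $\eta(z)\le\xi(z')$, which is the weak duality theorem of [9]. A point of $X\times Y$ is a saddle point exactly when

$$K_1\ge0,\qquad x^TK_1=0,\qquad K_2\le0,\qquad y^TK_2=0. \tag{3}$$

Such a point solves both programs, with $\xi=\eta=K$.

The substitution $\hat K(y,x)=-K(x,y)$ interchanges the programs. We state definitions and lemmas for $(P^*)$; their counterparts for $(P)$ are obtained by this substitution.

For $z\in P^*$, let $T(z)$ be the cone of limits of $(z^k-z)/t_k$, where $z^k\in P^*$ and $t_k\downarrow0$. Let $L(z)$ be the cone of directions in which every active constraint among $K_1\ge0$, $x\ge0$, $y\ge0$ has nonnegative derivative. *Guignard's qualification* holds at $z$ if $L(z)$ is the closed convex hull of $T(z)$. In that case, a differentiable function with a local minimum over $P^*$ at $z$ has nonnegative derivative in every direction of $L(z)$. By Farkas' lemma, Kuhn-Tucker multipliers then exist.

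A *face* $F$ of $Y$ is obtained by setting some coordinates, possibly none or all, equal to zero. It is itself an orthant. Let $D(F)$ be the cone (1) with $F$ in place of $Y$.

**DEFINITION:** A point of $P^*$ is *regular* if it has an open neighborhood $O$ such that:

(R1) Guignard's qualification holds at every point of $P^*\cap O$.

(R2) Whenever $F$ is a face of $Y$ with $P^*\subset X\times F$, $d\in D(F)$ and $e\in F$, the function $e^TK_{21}d$ is constant on $P^*\cap O$.

A subset of $P^*$ is *regular at infinity* if there is an $r$ such that all its points with $|x|\ge r$ are regular. For subsets of $P$, the corresponding definition uses $|y|$.

The following is proved in the Appendix.

**PROPOSITION:** *A point of $P^*$ at which (A), (B) or (C) holds is regular.*

Two operations preserve regularity. First, we may multiply $K$ by a positive constant and add a concave quadratic function of $y$. This leaves $P^*$, the cones $D(F)$ and the regular points unchanged. Second, if $P^*\subset X\times F$, we may restrict $K$ to $X\times F$. This leaves $P^*$, $\eta$ and $T(z)$ unchanged. It also leaves $L(z)$ unchanged wherever Guignard's qualification holds, since there $L(z)\subset R^n\times\operatorname{span}F$. Every face of $F$ is a face of $Y$, so regular points remain regular.

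## III. Duality

We shall show that a saddle point exists in each of two situations:

(a) $(P^*)$ has a solution $(\bar x,\bar y)$, and the set of its solutions of the form $(x,\bar y)$ is regular at infinity.

(b) $P$ and $P^*$ are both nonempty and regular at infinity.

**REMARK:** Neither part of the definition of regularity can be omitted in (a) or in (b).

First take $n=m=1$ and
$$K=y(2+e^{-x})-y^2 .$$
Then $P^*$ is the half-line $y=0$, on which $\eta=0$. The primal is to minimize $y^2$ subject to $2y\ge2+e^{-x}$, $x\ge 0$. Its infimum is $1$ and is not attained. Both programs satisfy the Kuhn-Tucker qualification everywhere. But $D=X$ and $K_{21}=-e^{-x}$, so (R2) fails on $P^*$.

Next take $n=2$, $m=1$ and
$$K=(e^{-x_1}-x_2)_+^3+x_2y ,$$
where $(\cdot)_+$ denotes the positive part. This kernel is convex-concave on the whole space. The set $P^*$ consists of the nonnegative points with $x_2\ge e^{-x_1}$, and $\eta=0$ on it. The primal is to minimize $e^{-3x_1}$ over the nonnegative points with $x_2=0$, and it has no solution. Here (R2) holds, since every $d\in D$ has $d_2=0$. The dual constraints are locally affine wherever $x_2>e^{-x_1}$. Thus regularity on an open dense subset of the solution set is not enough.

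We begin with the directions in $D$.

**LEMMA 1:** *Let $d\in D$ and $z\in P^*$. The ray $z+td$, $t\ge0$, lies in $P^*$, and $K$, $K_1$, $x^TK_1$ and $\eta$ are constant on it. At each of its points,*

$$d^TK_1=0,\qquad K_{11}d=0,\qquad K_{21}d\le0,\qquad y^TK_{21}d=0. \tag{4}$$

Proof: The function $t\mapsto d^TK_1(z+td)$ is nonnegative at $0$, nondecreasing by convexity, and nonpositive by (1). It therefore vanishes. So $K$ is constant on the ray and $d^TK_{11}d=0$ there. Since $K_{11}\succeq0$, we get $K_{11}d=0$. Thus $K_1$ is constant on the ray, the ray is feasible, and $x^TK_1$ and $\eta$ are constant on it. Finally, $y$ maximizes $v\mapsto d^TK_1(x+td,v)$ over $Y$. This gives the last two relations. Q.E.D.

**LEMMA 2:** *Let $x^k\in X$ with $|x^k|\to\infty$, and suppose $\sup_kK(x^k,v)<\infty$ for each $v\in Y$. Then there is $d\in D$ with $|d|=1$ and $x^k\ge2d$ for infinitely many $k$.*

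Proof: Pass to a subsequence with $x^k/|x^k|\to d$. For $(u,v)\in X\times Y$,
$$K(u,v)+(x^k-u)^TK_1(u,v)\le K(x^k,v).$$
Dividing by $|x^k|$ and taking limits gives $d\in D$. Also $x^k_i\to\infty$ whenever $d_i>0$. Q.E.D.

Consider pairs $d\ge0$, $w\le0$ such that

$$d^TK_1(u,v)\le w^Tv\qquad\text{for all }(u,v)\in X\times Y. \tag{5}$$

Necessarily $d\in D$. We call such a pair a *reduction* if $w\neq0$. Its face $F=\{v\in Y:w^Tv=0\}$ then has smaller dimension than $Y$.

**LEMMA 3:**

(a) *If $d\in D$, $z\in P^*$, and $K_{21}d$ has a constant value $w$ on the ray $z+td$, $t\ge0$, then $w\le0$ and (5) holds.*

(b) *If $d\ge0$ and $w\le0$ satisfy (5), then $w^Ty=0$ and $K_{21}(z)d\le w$ at every $z=(x,y)\in P^*$.*

(c) *If $F$ is the face of a reduction and $K$ has a saddle point on $X\times F$, then it has one on $X\times Y$.*

Proof: (a) By Lemma 1, $w\le0$ and $w^Ty=0$. Convexity and concavity give
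$$K(u,v)+(x+td-u)^TK_1(u,v)\le K(x+td,v)\le K(z)+(K_2(z)+tw)^T(v-y).$$
Divide by $t$ and let $t\to\infty$.

(b) We have $0\le d^TK_1(z)\le w^Ty\le0$. Thus $y$ maximizes $v\mapsto d^TK_1(x,v)-w^Tv$ over $Y$, and the gradient of this function at $y$ is nonpositive.

(c) Let $z$ be a saddle point on $X\times F$. Then (3) holds at $z$, except that the $j$-th component of $K_2(z)$ may be positive when $w_j<0$. In particular, $z\in P^*$. By Lemma 1, the relations $K_1\ge0$, $x^TK_1=0$ and $y^TK_2=0$ persist along $z+td$. By (b), $K_2(z+td)\le K_2(z)+tw$, which is nonpositive for large $t$. Q.E.D.

The next lemma shows that regularity allows us to move *backward* along $D$.

**LEMMA 4:** *Suppose $K$ has no reduction. Let $A$ be either $P^*$ or the solution set of $(P^*)$, and suppose all points of $A$ with $|x|\ge r$ are regular. Let $z\in A$ and $d\in D$ satisfy*
$$|d|=1,\qquad x\ge2d,\qquad |x|\ge r+1.$$
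*Then, for every $z'\in P^*$ sufficiently near $z$, the point $z'-d$ is a regular point of $P^*$. Moreover, $K$, $K_1$, $K_2$ and $x^TK_1$ take the same values at $z'-d$ as at $z'$.*

Proof: We first prove a local statement:

$(*)$ If $z^0\in P^*$ is regular and $x^0_i>0$ whenever $d_i>0$, then $z^0-td\in P^*$ for all small $t\ge0$.

Let $\rho(t)$ be the squared distance from $z^0-td$ to $P^*$, and let $\zeta$ be a nearest point. For small $t$, the point $\zeta$ is near $z^0$. So Guignard's qualification holds at $\zeta$, and the constraints $x_i\ge0$ with $d_i>0$ are inactive there. By Lemma 1, $K_{11}(\zeta)d=0$. Hence both $(d,0)$ and $(-d,0)$ belong to $L(\zeta)$.

Since $\zeta$ minimizes the squared distance, $\zeta-(z^0-td)$ is orthogonal to $(d,0)$. It follows that
$$\rho(s)\le\|\zeta-(z^0-sd)\|^2=\rho(t)+(s-t)^2\|d\|^2 .$$
Interchanging $s$ and $t$ gives $|\rho(s)-\rho(t)|\le(s-t)^2\|d\|^2$ for small $s,t\ge0$. Thus $\rho$ is constant near $0$. Since $\rho(0)=0$, this proves $(*)$.

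Let $W$ be the set of regular points at which $K_{21}d=0$. The regular points are relatively open in $P^*$. By (R2) with $F=Y$, so is $W$. Write $W=P^*\cap O$ with $O$ open.

Every point of $A$ with $|x|\ge r$ lies in $W$. Indeed, its ray in the direction $d$ stays in $A$ by Lemma 1, and so consists of regular points. Hence $K_{21}d$ is locally constant, and therefore constant, on that ray. By Lemma 3(a) and the absence of reductions, the constant is zero.

Let $t^*$ be the largest $t\in[0,1]$ with $z-td\in P^*$. By Lemma 1, the segment from $z-t^*d$ to $z$ lies in $A$, and hence in $W$. If $t^*<1$, then $(*)$ applied at $z-t^*d$ gives a contradiction. So the whole segment $[z-d,z]$ lies in $W$.

For $z'\in P^*$ sufficiently near $z$, we have $[z'-d,z']\subset O$ and $x'\ge\frac32d$. All feasible points of this segment are regular. The same argument then shows that the whole segment is feasible, so it lies in $W$. Therefore $K_2$ is constant on it. The other three functions are constant on it by Lemma 1. Q.E.D.

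We now introduce a merit function. Put $b=(y+K_2)_+-y$ and

$$\begin{aligned}\mu(z)&=x^TK_1+\max_{v\in Y}\Big[(v-y)^TK_2-\tfrac12\|v-y\|^2\Big]\\ &=x^TK_1+\tfrac12\|(y+K_2)_+\|^2-\tfrac12\|y\|^2-y^TK_2 .\end{aligned} \tag{6}$$

This function is continuously differentiable, and it is nonnegative on $P^*$. For each $j$, either $b_j=(K_2)_j$, or $(K_2)_j<b_j=-y_j\le0$. Hence $b^TK_2\ge\|b\|^2$. Also, $b=0$ exactly when $K_2\le0$ and $y^TK_2=0$.

**LEMMA 5:** *Suppose $K_{22}\preceq-I$ on $X\times Y$, and let $\lambda\ge0$. If $z$ is a local minimizer of $\mu-\lambda\eta$ over $P^*$ and Guignard's qualification holds at $z$, then $z$ is a saddle point.*

Proof: The gradients of $\mu-\lambda\eta$ in $x$ and in $y$ are, respectively,
$$K_1+(1+\lambda)K_{11}x+K_{12}b,\qquad (1+\lambda)(K_{21}x-K_2)+(I+K_{22})b .$$
Write the multiplier of the constraint $K_1\ge0$ as $(1+\lambda)u$, where $u\ge0$ and $u^TK_1=0$. Put $a=(1+\lambda)(u-x)$. The Kuhn-Tucker conditions are

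$$\begin{aligned}\alpha&:=K_1-K_{11}a+K_{12}b\ge0, & x^T\alpha&=0,\\ \beta&:=-K_{21}a-(1+\lambda)K_2+(I+K_{22})b\ge0, & y^T\beta&=0 .\end{aligned}$$

Since $u\ge0$ and $y+b\ge0$, we have $a^T\alpha\ge0$ and $b^T\beta\ge0$. On adding these inequalities, the mixed terms cancel:

$$0\le-(1+\lambda)(x^TK_1+b^TK_2)-a^TK_{11}a+b^T(I+K_{22})b\le-(1+\lambda)\big(x^TK_1+\|b\|^2\big).$$

Thus $x^TK_1=0$ and $b=0$, which gives (3). Q.E.D.

**THEOREM 1:** *Suppose $K_{22}\preceq-I$ on $X\times Y$. Let $A$ be either $P^*$ or the solution set of $(P^*)$. If $D=\{0\}$, or if $A$ is nonempty and regular at infinity, then $K$ has a saddle point.*

Proof: By strong concavity, $K(0,v)\to-\infty$ as $\|v\|\to\infty$ in $Y$. Let $M=\max_{v\in Y}K(0,v)$.

The case $D=\{0\}$ is classical; compare [18, Thm. 37.6]. By the minimax theorem for continuous convex-concave functions on compact convex sets, $K$ has a saddle point $(x^k,y^k)$ on the part of $X\times Y$ where $|x|\le k$ and $|y|\le k$. Then
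$$K(x^k,v)\le K(0,y^k)\le M\qquad(v\in Y,\ |v|\le k).$$
By Lemma 2, the $x^k$ are bounded. Taking $v=0$ then shows that the $y^k$ are bounded. Any cluster point satisfies (S).

For the other case we use induction on $m$. Suppose there is a reduction, with face $F$. By Lemma 3(b), $P^*\subset X\times F$, so the hypotheses pass to the restricted kernel. The induction hypothesis and Lemma 3(c) give a saddle point. We may therefore assume that there is no reduction, which is automatic when $m=0$. We may also assume that $D\ne\{0\}$.

Fix $z^0\in A$, and let $C=\{z\in P^*:\mu(z)\le\mu(z^0)\}$. By (2), $\eta\le M$ on $P^*$. For $z\in C$ and $v\in Y$, strong concavity gives
$$K(x,v)\le K(z)+(v-y)^TK_2(z)-\tfrac12\|v-y\|^2\le\eta(z)+\mu(z)\le M+\mu(z^0).$$
Let $r$ be as in the definition of regularity at infinity. There is an $R\ge\max(r+1,|x^0|)$ such that

$$z\in C,\ |x|=R\quad\Longrightarrow\quad x\ge2d\ \text{ for some }d\in D\text{ with }|d|=1. \tag{7}$$

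Otherwise there would be a sequence of exceptions with $|x|\to\infty$, contrary to Lemma 2.

Let $B=\{z\in P^*:|x|\le R\}$. Taking $v=0$ in (6) and using strong concavity, we obtain on $P^*$
$$\mu(z)\ge-y^TK_2(x,y)-\tfrac12\|y\|^2\ge-y^TK_2(x,0)+\tfrac12\|y\|^2 .$$
Hence $B\cap C$ is compact.

Put $\lambda_k=0$ if $A=P^*$, and $\lambda_k=k$ otherwise. Define
$$\Psi_k(z)=\mu(z)+\lambda_k\big(\eta(z^0)-\eta(z)\big).$$
In either case $\Psi_k\ge\mu$ on $P^*$, and $\Psi_k(z^0)=\mu(z^0)$. So $\Psi_k$ attains its minimum over $B$, and all its minimizers lie in $B\cap C$.

Along a ray in a direction of $D$, the functions $\eta$ and $x^TK_1$ are constant. By (4), $(v-y)^TK_2$ is nonincreasing along such a ray for every $v\in Y$. Thus $\Psi_k$ is nonincreasing along it. Since $D\neq\{0\}$, we may choose a minimizer $z^k$ with $|x^k|=R$.

Pass to a subsequence with $z^k\to z^*\in C$, so that $|x^*|=R$. The inequalities
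$$0\le\lambda_k\big(\eta(z^0)-\eta(z^k)\big)\le\mu(z^0)$$
show that $z^*$ is a solution of $(P^*)$ when $\lambda_k=k$. Hence $z^*\in A$ in both cases.

Choose $d$ for $z^*$ by (7). By Lemma 4, for large $k$ the point $z^k-d$ is a regular point of $P^*$ and $\Psi_k(z^k-d)=\Psi_k(z^k)$. It therefore minimizes $\Psi_k$ over $B$. Since $|x^k-d|=R-1$, it is a local minimizer over $P^*$. By Lemma 5, it is a saddle point. Q.E.D.

A proximal term now removes the assumption of strong concavity.

**THEOREM 2 (Duality Theorem):** *Let $K$ satisfy (i) and (ii), and let $(\bar x,\bar y)$ solve $(P^*)$. Suppose that the set of solutions of $(P^*)$ of the form $(x,\bar y)$ is regular at infinity. Then there is $\bar u\in X$ such that $(\bar u,\bar y)$ is a saddle point. This point solves both programs, and*
$$\min_P\xi=\max_{P^*}\eta .$$
*The corresponding statement holds with the programs interchanged.*

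Proof: Let $\tilde K=K-\frac12\|y-\bar y\|^2$. This kernel satisfies $\tilde K_{22}\preceq-I$, and it has the same dual feasible set and the same regular points as $K$. Its dual objective is $\eta-\frac12\|y-\bar y\|^2$. Its dual solutions are therefore exactly the solutions of $(P^*)$ of the form $(x,\bar y)$.

By Theorem 1, $\tilde K$ has a saddle point. This point is a dual solution for $\tilde K$, so it has the form $(\bar u,\bar y)$. The gradients of $\tilde K$ and $K$ agree there, so (3) holds for $K$. Q.E.D.

**NOTE:** The same proof applies without any regularity when $D=\{0\}$. By Lemma 1, this includes the case in which $K(\cdot,\bar y)$ is strictly convex near $\bar x$. For any solution $(x,\bar y)$, the equality $\eta(x,\bar y)=K(\bar u,\bar y)$ in (2) makes $K(\cdot,\bar y)$ affine on $[x,\bar u]$. Strict convexity near $\bar x$ then forces first $\bar u=\bar x$ and next $x=\bar x$. Thus, in the strict case of [9] and [10], the set in Theorem 2 is a single point and the regularity hypothesis is vacuous. The quadratic case falls under (C).

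In general, $\bar x$ must be changed. Consider
$$K=\frac{(x_2-x_3)^2}{1+x_1}+y(1-x_1).$$
Here $P^*=\{x\ge0,\ x_2=x_3,\ y=0\}$, every point of $P^*$ is a solution satisfying (A), and $(1,0,0)\in D$. Only the points of $P^*$ with $x_1\ge1$ are saddle points.

**THEOREM 3 (Existence Theorem):** *Let $K$ satisfy (i) and (ii). If $P$ and $P^*$ are both nonempty and regular at infinity, then $K$ has a saddle point.*

Proof: By weak duality, $\sigma=\sup_{P^*}\eta$ and $\tau=\inf_P\xi$ are finite, and $\sigma\le\tau$.

*Step 1.* Suppose $K$ has no reduction. Using only that $P^*$ is nonempty and regular at infinity and that $\sigma<\infty$, we find $u\in X$ with $K(u,\cdot)\le\sigma$ on $Y$.

By Theorem 1, the kernel $kK-\frac12\|y\|^2$ has saddle points for $k=1,2,\dots$. Choose one, $z^k$, for which $|x^k|$ exceeds the infimum of $|x|$ over these saddle points by less than $1$. Then $z^k\in P^*$ and $K(z^k)=\eta(z^k)\le\sigma$. Therefore

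$$K(x^k,v)\le\sigma+\frac{\|v\|^2}{2k}\qquad(v\in Y). \tag{8}$$

If the $x^k$ were unbounded, Lemmas 2 and 4 would give an index $k$ and $d\in D$, $|d|=1$, such that $z^k-d$ is feasible and has the same $K_1$, $K_2$ and $x^TK_1$ as $z^k$. By (3), it would be a saddle point of the same kernel, contrary to the choice of $z^k$. So the $x^k$ have a cluster point $u$, and (8) gives the claim.

*Step 2.* In general, apply successive reductions until none remains. This gives faces $Y=Y_0\supset\dots\supset Y_p=Y'$ and vectors $d^i\in X$, $w^i\le0$, where $w^i$ is extended by zeros to $R^m$. We have $Y_i=\{y\in Y_{i-1}:y^Tw^i=0\}$. Integrating (5) gives, for $t\ge0$,

$$K(x+td^i,y)\le K(x,y)+t\,y^Tw^i\qquad(x\in X,\ y\in Y_{i-1}). \tag{9}$$

Starting again from the original kernel, do the same for $(P)$. This gives faces $X=X_0\supset\dots\supset X_q=X'$ and vectors $e^j\in Y$, $c^j\ge0$. We have $X_j=\{x\in X_{j-1}:x^Tc^j=0\}$ and

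$$K(x,y+te^j)\ge K(x,y)+t\,x^Tc^j\qquad(x\in X_{j-1},\ y\in Y). \tag{10}$$

By Lemma 3(b), $P^*\subset X\times Y'$ and $P\subset X'\times Y$.

We show by induction on $i+j$ that $d^i\in X_j$ and $e^j\in Y_i$ for $1\le i\le p$, $1\le j\le q$. We may assume $d^i\in X_{j-1}$ and $e^j\in Y_{i-1}$, these being trivial for $j=1$ and $i=1$ respectively. Fix $z^0\in P^*$ and $z^1\in P$. By (2), (9) and (10),
$$\eta(z^0)+t^2(d^i)^Tc^j\le K(x^1+td^i,\ y^0+te^j)\le\xi(z^1)+t^2(e^j)^Tw^i .$$
Letting $t\to\infty$ gives $0\le(d^i)^Tc^j\le(e^j)^Tw^i\le0$, which completes the induction. Consequently every $d^i$ lies in $X'$ and every $e^j$ lies in $Y'$.

*Step 3.* Apply Step 1 on $X\times Y'$ to obtain $u\in X$ with $K(u,\cdot)\le\sigma$ on $Y'$. If $u\in X_{j-1}$, then (10) gives
$$\sigma\ge K(u,te^j)\ge K(u,0)+t\,u^Tc^j\qquad(t\ge0),$$
so $u\in X_j$. Hence $u\in X'$. By symmetry, there is $v\in Y'$ with $K(\cdot,v)\ge\tau$ on $X'$. Thus
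$$K(u,y)\le\sigma\le\tau\le K(x,v)\qquad(x\in X',\ y\in Y'),$$
and $(u,v)$ is a saddle point on $X'\times Y'$.

Since $d^i\in X'$, the pair $(d^i,w^i)$ is also a reduction of the kernel restricted to $X'\times Y_{i-1}$. Applying Lemma 3(c) for $i=p,\dots,1$ gives a saddle point on $X'\times Y$. Applying its counterpart for $j=q,\dots,1$ gives one on $X\times Y$. Q.E.D.

Two corollaries follow from these theorems and the Proposition.

**COROLLARY 1:** *Let $K$ satisfy (i) and (ii). Suppose that one of the following holds:*

1. *Both programs satisfy Guignard's qualification at every feasible point, and $K_{11}\succeq0$, $K_{22}\preceq0$ on an open set containing $X\times Y$.*
2. *Both programs satisfy Guignard's qualification at every feasible point, and $K$ is a polynomial.*
3. *Both programs satisfy (C) at every feasible point.*

*Then $(P)$ is solvable if and only if $(P^*)$ is solvable, and this happens exactly when both are feasible. In that case the programs have a joint solution and equal values.*

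Proof: All feasible points are regular. By Theorems 2 and 3, each of the three statements yields a saddle point. A saddle point in turn implies all three. Q.E.D.

**COROLLARY 2:** *Let $g_0,\dots,g_m$ be convex on $X$ and twice continuously differentiable near $X$. Let $(\bar x,\bar y)$ solve the Wolfe dual, that is, $(P^*)$ for $K=g_0+\sum_{j\ge1}y_jg_j$. Suppose (B) or (C) holds at every solution $(x,\bar y)$ with $|x|$ sufficiently large. Then the program*
$$\min g_0(x)\quad\text{subject to}\quad x\ge0,\quad g_j(x)\le0\ \ (j=1,\dots,m)$$
*is solvable, its value is that of the dual, and $\bar y$ is a Lagrange multiplier for it.*

Proof: Here $\xi=g_0$ and $K_2=(g_1,\dots,g_m)^T$. Apply Theorem 2. Q.E.D.

## APPENDIX

### Constraint Qualifications Which Imply Regularity

We prove the Proposition of Section II. The only results of Section III used here are Lemmas 1 and 3, which assume no regularity.

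**Conditions (A) and (B).** Only (R2) needs proof. The assumptions on the kernel pass to its restriction to $X\times F$, so we may take $F=Y$.

Let $d\in D$ and $z\in P^*$. Let $q_j(t)$ be the $j$-th component of $K_2(z+td)$, and let $\varepsilon_j$ be the $j$-th unit vector of $R^m$. By Lemma 1, $K(x+td,y)=K(x,y)$ for $t\ge0$. Hence the functions

$$t\mapsto\frac{K(x+td,\ y+s\varepsilon_j)-K(x,y)}{|s|} \tag{11}$$

tend to $q_j$ as $s\downarrow0$, and to $-q_j$ as $s\uparrow0$.

Under (A), the functions (11) are convex on any given interval $[0,t_0]$ for all sufficiently small $s\ne0$. So both $q_j$ and $-q_j$ are convex, and $q_j$ is affine.

Under (B), the functions (11) are convex for $s>0$, so $q_j$ is convex. It is also nonincreasing, by (4). Its derivative is therefore a polynomial that is bounded for $t\ge0$, and again $q_j$ is affine.

In both cases $K_{21}d$ is constant on the ray. By Lemma 3(a) and (b), $K_{21}(z')d\le K_{21}(z)d$ for every $z'\in P^*$. Interchanging $z$ and $z'$ shows that $K_{21}d$ is constant on all of $P^*$. This proves (R2).

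**Condition (C).** Write the constraints $K_1\ge0$, $x\ge0$, $y\ge0$ as $h_l\ge0$, and fix $z\in P^*$. Let $J$ be the set of active indices $l$ for which $\nabla h_l(z)$ is orthogonal to $L(z)$. Condition (C), introduced in [1], requires that the family $\{\nabla h_l:l\in J\}$ have constant rank on a neighborhood of $z$. The local description of the feasible set below is known from [1]. We derive it because it also yields (R2).

Suppose a nonnegative combination of the active gradients vanishes. Evaluating it on $L(z)$ shows that every index with a positive coefficient belongs to $J$. By Farkas' lemma, each $l\in J$ has a positive coefficient in some such combination. Adding these combinations gives

$$\sum_{l\in J}\pi_l\nabla h_l(z)=0,\qquad\pi_l>0. \tag{12}$$

By the definition of $J$, there is also $\delta\in L(z)$ with $\nabla h_l(z)^T\delta>0$ for all active $l\notin J$.

Let $H=(h_l)_{l\in J}$, and let $H_0$ be a maximal subfamily whose gradients at $z$ are independent. By the constant rank theorem, $H=\gamma\circ H_0$ near $z$, where $\gamma$ is continuously differentiable and $\gamma(0)=0$. Equation (12) gives $\pi^T\gamma'(0)=0$. For feasible $z'$ near $z$ we have $H(z')\ge0$, so there is a constant $\kappa>0$ with
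$$\kappa\|H_0(z')\|\le\pi^TH(z')=o(\|H_0(z')\|).$$
Hence $H_0(z')=0$, and $H'(z')=\gamma'(0)H_0'(z')$. Since $H_0'(z)$ has full row rank, we obtain:

$(**)$ Every linear relation among the gradients $\nabla h_l(z)$, $l\in J$, holds with the same coefficients at all feasible points in a fixed neighborhood of $z$.

If $J$ is empty, or if the rank is zero, these assertions are immediate.

Near $z$, the set $P^*$ is thus described by $H_0=0$ and $h_l\ge0$ for $l\notin J$. The direction $\delta$ shows that this system satisfies the Mangasarian-Fromovitz condition at $z$, and hence at nearby feasible points $z'$. Its linearized cone at $z'$ is therefore $T(z')$. By (12) and $(**)$, every direction in $L(z')$ is annihilated by $H'(z')$, and so belongs to that cone. Thus $L(z')=T(z')$, which proves (R1).

Finally, let $P^*\subset X\times F$, $d\in D(F)$ and $w=K_{21}(z)d$. Lemma 1, applied on $X\times F$, gives $K_{11}(z)d=0$. Hence

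$$\sum_id_i\nabla(K_1)_i(z)+\sum_j(-w_j)\nabla y_j=0. \tag{13}$$

If $y_j$ vanishes on $F$, then $\nabla y_j$ is orthogonal to $T(z)=L(z)$, so the constraint $y_j\ge0$ has its index in $J$. By (4) on $X\times F$, all other coefficients in (13) are nonnegative, and they are positive only for active constraints. Evaluating (13) on $L(z)$ shows that those constraints also have their indices in $J$.

By $(**)$, relation (13) holds at all feasible points in a neighborhood of $z$ that does not depend on $F$ or $d$. Its $y$-component says that $K_{21}d=w$ at these points. This proves (R2). Q.E.D.

## REFERENCES

[1] Andreani, R., G. Haeser, M. L. Schuverdt and P. J. S. Silva, "Two New Weak Constraint Qualifications and Applications," SIAM J. Optim., Vol. 22, 1012, pp. 1109-1135.

[2] Auslender, A., "Existence of Optimal Solutions and Duality Results under Weak Conditions," Math. Program., Vol. 88, 2000, pp. 45-59.

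[3] Bazaraa, M. S. and J. J. Goode, "On Symmetric Duality in Nonlinear Programming," Oper. Res., Vol. 21, 1973, pp. 1-9.

[4] Bertsekas, D. P. and P. Tseng, "Set Intersection Theorems and Existence of Optimal Solutions," Math. Program., Vol. 110, 2007, pp. 287-314.

[5] Bony, J.-M., "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," Ann. Inst. Fourier, Vol. 19, 1969, pp. 277-304.

[6] Borwein, J. M. and H. Wolkowicz, "Regularizing the Abstract Convex Program," J. Math. Anal. Appl., Vol. 83, 1981, pp. 495-530.

[7] Cottle, R. W., "Symmetric Dual Quadratic Programs," Quart. Appl. Math., Vol. 21, 1963, pp. 237-243.

[8] Cottle, R. W., "Nonlinear Programs with Positively Bounded Jacobians," SIAM J. Appl. Math., Vol. 14, 1966, pp. 147-158.

[9] Dantzig, G. B., E. Eisenberg and R. W. Cottle, "Symmetric Dual Nonlinear Programs," Operations Research Center, University of California, Berkeley, Research Report 30, December 1962.

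[10] Dantzig, G. B., E. Eisenberg and R. W. Cottle, "Symmetric Dual Nonlinear Programs," Pacific J. Math., Vol. 15, 1965, pp. 809-812.

[11] Fukushima, M., "Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems," Math. Program., Vol. 53, 1992, pp. 99-110.

[12] Guignard, M., "Generalized Kuhn-Tucker Conditions for Mathematical Programming Problems in a Banach Space," SIAM J. Control, Vol. 7, 1969, pp. 232-241.

[13] Huard, P., "Dual Programs," IBM J. Res. Develop., Vol. 6, 1962, pp. 137-139.

[14] Li, Y., G.-H. Lin, J. Zhang and X. Zhu, "A Novel Approach for Bilevel Programs Based on Wolfe Duality," arXiv:2302.06838, 2023.

[15] Mangasarian, O. L., "Duality in Nonlinear Programming," Quart. Appl. Math., Vol. 20, 1962, pp. 300-302.

[16] Mangasarian, O. L. and J. Ponstein, "Minmax and Duality in Nonlinear Programming," J. Math. Anal. Appl., Vol. 11, 1965, pp. 504-518.

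[17] Rockafellar, R. T., "A General Correspondence between Dual Minimax Problems and Convex Programs," Pacific J. Math., Vol. 25, 1968, pp. 597-611.

[18] Rockafellar, R. T., Convex Analysis, Princeton University Press, 1970.

[19] Stoer, J., "Duality in Nonlinear Programming and the Minimax Theorem," Numer. Math., Vol. 5, 1963, pp. 371-379.

[20] Wolfe, P., "A Duality Theorem for Nonlinear Programming," Quart. Appl. Math., Vol. 19, 1961, pp. 239-244.

*Correction: the year in reference [1] should read 2012.*
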